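\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\algo}{\textsc{Bdca}}

\title{The Cost of Approximate Stationarity\\ in Coordinate-Separable DC Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized block coordinate DC algorithm drives a forward--backward gap to zero at a sublinear rate, even when the concave term is nonsmooth. We show that no method can turn this into a small distance from zero to the subdifferential at polynomial cost. There is a box of unit diameter in $\R^m$, with very unequal sides, on which minimizing a differentiable $1$-Lipschitz concave function is hard: every randomized first-order method needs $\exp(\Omega(\sqrt{m/\log m}))$ queries to come within $1/4$ of a point whose residual is below an absolute constant. Conversely, consider Lipschitz DC programs over a box whose nonsmooth convex term is known and separable across single coordinates. If the problem constants and the inverse accuracy are polynomial in $m$, then $\exp(O(\sqrt m\log^{3/2}m))$ function values suffice. The worst-case query complexity in this regime is therefore $\exp(m^{1/2+o(1)})$, for every accuracy below a small constant.
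\end{abstract}

\section{Introduction}

Difference of Convex (DC) programs often combine two sources of nonsmoothness: a simple regularizer or constraint, and a subtracted convex function. We study the template
\begin{equation}\label{eqn:main}
    \min_{\bm x\in\M}~~\phi(\bm x):=f(\bm x)+g(\bm x)-h(\bm x),
\end{equation}
where $f,g,h$ are convex, $f$ is $L$-smooth, and $g$ and the closed convex set $\M\subseteq\R^m$ separate over $n$ blocks of coordinates.

Maskan, Halvachi, Sra and Yurtsever~\cite{mhsy} proposed the Block Coordinate DC Algorithm (\algo) for this template. They proved that a gap function derived from the forward--backward envelope decreases at the rate $O(n/K)$ in $K$ iterations, with no smoothness assumption on $g$ or $h$. They contrast this gap with the classical residual
\begin{equation}\label{eqn:res}
    \dist\big(0,\,\nabla f(\bm y)+\partial g(\bm y)-\nabla h(\bm y)+\cN_\M(\bm y)\big),
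\end{equation}
where $\cN_\M$ is the normal cone. They describe \eqref{eqn:res} as intractable, and suggest that the nonsmooth convex term is responsible while the nonsmooth concave term is benign. Their supporting example shows that \eqref{eqn:res} can be discontinuous. It does not give a complexity bound.

This leaves open how far their guarantee can be strengthened. If only one of the two sources of nonsmoothness is present, a small gap yields a nearby point with a small residual (Lemma~\ref{lem:easy}). We determine what happens when both are present. Our contributions are as follows.
\begin{itemize}
\item We prove a lower bound of $\exp(\Omega(\sqrt{m/\log m}))$ queries for all randomized first-order methods (Theorem~\ref{thm:lower}). It holds with $f=g=0$, a suitable box $\M$, and a differentiable $G$-Lipschitz $h$. The target residual is $10^{-9}G$, and the method only has to come within a quarter of the diameter of a point that attains it. Hence neither \algo{} nor any post-processing of its output can give such a guarantee at polynomial cost.
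\item We show that the exponent $1/2$ is sharp (Theorem~\ref{thm:upper}). Suppose that $\M$ is a box of diameter at most $D$, that $g$ is known and separable across single coordinates, and that $f,g,h$ are $G$-Lipschitz on $\M$. Then a deterministic method reaches residual $\epsilon\le G$ with $\exp(O(\sqrt m\log^{3/2}(2m\kappa)))$ values of $\phi$, where $\kappa=(G+LD)/\epsilon$.
\end{itemize}
The sides of the hard box differ by superpolynomial factors. Remark~\ref{rem:aspect} shows that this is unavoidable when $f=g=0$.

\section{Related Work}

\subsection{Related Work on DCA and BDCA}

Rates for the DC Algorithm (DCA) appear in \cite{adz,ys,rpg}, and Gratton and Toint~\cite{gt} give simple slow examples. These works bound a subgradient residual when one component is smooth, and otherwise bound a gap in function values. Fatemi et al.~\cite{fmys} extend the block coordinate analysis to decompositions that depend on the block. Their residual bound assumes that the convex component is smooth. Yuan~\cite{yuan} relates coordinate-wise optimality to criticality, and our upper bound uses a quantitative form of this implication.

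\subsection{Related Work on Nonsmooth Lower Bounds}

Zhang et al.~\cite{zhang} showed that approximate stationary points of general Lipschitz functions cannot be found in a bounded number of queries. The closest result to ours is due to Kornowski and Shamir~\cite{ks}, who proved that even approaching such a point takes $\exp(\Omega(m))$ queries. Tian and So~\cite{ts} studied this hardness for Clarke regular functions and certain DC programs. Ding and Yuan~\cite{dy} recently proved exponential deterministic lower bounds for Goldstein stationarity, with instances that are DC.

Our class is much narrower, since its nonsmooth convex part is known and separable and each component is Lipschitz. Theorem~\ref{thm:upper} shows that an $\exp(\Omega(m))$ bound is false for it at inverse-polynomial accuracy. Our way of hiding random directions from the algorithm follows \cite{ws,cdhs}.

\subsection{Other Work on Local Search}

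Exact local search on the hypercube needs $2^{\Omega(m)}$ queries~\cite{aldous}, while approximate local search is polynomial when the tolerance is relative to the objective value~\cite{ops}. The residual \eqref{eqn:res} instead measures each improvement against the length of the move. In this respect it resembles approximate equilibria of congestion games, whose hardness Skopalik and V\"ocking~\cite{sv} proved using geometrically growing weights. Recursions that run a smaller instance twice go back to Klee and Minty~\cite{km}. Our algorithm borrows the idea of exhaustively querying a separating set from Llewellyn, Tovey and Trick~\cite{ltt}, and its descent condition from Ekeland~\cite{ekeland}.

\section{The Gap and the Residual}

We take $f,g,h$ to be convex and finite on $\R^m$, and all norms are Euclidean. For differentiable $h$, the gap of \cite{mhsy} is
\begin{equation}\label{eqn:gap}
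    \gap^L_\M(\bm y)=\max_{\bm x\in\M}\Big\{\ip{\nabla f(\bm y)-\nabla h(\bm y)}{\bm y-\bm x}+g(\bm y)-g(\bm x)-\frac L2\norm{\bm x-\bm y}^2\Big\}.
\end{equation}
Their main theorem states that the iterates of \algo{} satisfy
\begin{equation}\label{eqn:bdca}
    \min_{k\le K}\mathbb E\big[\gap^L_\M(\bm x^k)\big]\le\frac nK\Big(\phi(\bm x^1)-\min_\M\phi\Big).
\end{equation}

\begin{definition}
The \emph{residual} at $\bm y\in\M$ is
\[
    \res(\bm y)=\max_{\bm v\in\partial h(\bm y)}\dist\big(0,\nabla f(\bm y)+\partial g(\bm y)-\bm v+\cN_\M(\bm y)\big).
\]
\end{definition}

This equals \eqref{eqn:res} when $h$ is differentiable. Our lower bound uses a differentiable $h$, so it also applies to the weaker criticality measure that has a minimum over $\bm v$.

\begin{definition}
The class $\mathcal P(m,G,L,D)$ consists of the problems \eqref{eqn:main} in which $\M\subset\R^m$ is a box of diameter at most $D$, $g(\bm x)=\sum_{i=1}^mg_i(x_i)$, $f$ is $L$-smooth, and $f,g,h$ are $G$-Lipschitz on $\M$. An algorithm knows $g$, $\M$ and the constants. A \emph{query} at $\bm x\in\M$ returns the values and (sub)gradients of $f$ and $h$. The output counts as the last query point.
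\end{definition}

The following standard facts show that either source of nonsmoothness is harmless by itself.

\begin{lemma}\label{lem:easy}
Let $L>0$, let $h$ be differentiable, and let $\bm y^+$ attain the maximum in \eqref{eqn:gap}.
\begin{enumerate}
\item[(i)] If $h$ is $L_h$-smooth, then $\norm{\bm y^+-\bm y}^2\le\frac2L\gap^L_\M(\bm y)$ and $\res(\bm y^+)\le(2L+L_h)\norm{\bm y^+-\bm y}$.
\item[(ii)] If $g=0$ and $\M=\R^m$, then $\res(\bm y)^2=2L\,\gap^L_\M(\bm y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function maximized in \eqref{eqn:gap} is $L$-strongly concave and vanishes at $\bm y$, which gives the first inequality. Its optimality condition is
\[
L(\bm y-\bm y^+)-\nabla f(\bm y)+\nabla h(\bm y)\in\partial g(\bm y^+)+\cN_\M(\bm y^+).
\]
Adding $\nabla f(\bm y^+)-\nabla h(\bm y^+)$ gives the second inequality. Part (ii) follows by maximizing a quadratic.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

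In this section $f=g=0$, so $\res(\bm x)=\dist(\nabla h(\bm x),\cN_\M(\bm x))$.

The function $h$ is organized along a binary tree of height $r$, and all nodes of the same height share the same coordinates. A node first runs its left child. When that child finishes, a \emph{carry chain} switches to the right child. When the right child finishes, a \emph{finish chain} signals the parent. An algorithm must therefore visit all $2^r$ leaves.

The main difficulty is to keep the Lipschitz constant independent of $r$. By convexity, a slope that has moved some coordinates tends to persist after the move, and a unit slope on each of $r$ levels has norm $\sqrt r$. The carry chain avoids this by passing its slope to wider and wider coordinates, halving it each time. We then cap the gradient norm by an infimal convolution, and show that the cap is active only where the residual is large.

\subsection{The Construction}

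Fix an integer $r\ge1$ and let $\ell$ be the least positive integer with $4^\ell\ge r$. Set
\[
    N=5000r,\qquad \rho=1000,\qquad W_d=\rho^{(2\ell+1)(d-1)+1}\quad(d\ge1).
\]
A \emph{register} $R$ of radius $a_R$ is a group of $N$ coordinates, each restricted to $[-a_R/\sqrt N,\,a_R/\sqrt N]$. Level $0$ has one register, of radius $1$. Each level $d\in\{1,\dots,r\}$ has the registers
\[
    Z_{d,j}\ \text{ of radius }\rho^jW_d\quad(0\le j\le2\ell),\qquad
    Y_{d,j}\ \text{ of radius }(2\rho)^jW_d\quad(0\le j\le\ell).
\]
Let $\M$ be the resulting box. Every radius on level $d\ge1$ lies in $[W_d,W_{d+1}/\rho]$. Among the $Z$-registers, and also among the $Y$-registers, consecutive radii differ by a factor of at least $\rho$. The largest radius is $a_\star=\rho^{2\ell}W_r$, and the diameter of $\M$ is less than $2.9\,a_\star$.

Take a complete binary tree of height $r$. Each node of height $d$ owns one \emph{secret vector} in each register of level $d$. The secret vectors are independent and uniform on $\{\pm N^{-1/2}\}^N$. The \emph{correlation} of $\bm x$ with a secret vector $\bm u$ in register $R$ is $\ip{\bm u}{\bm x_R}/a_R$. It lies in $[-1,1]$ on $\M$ and in $[-2,2]$ on $2\M$.

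For a node $\omega$ of height $d\ge1$, we write $y_j$ and $z_j$ for its correlations in $Y_{d,j}$ and $Z_{d,j}$. Its \emph{finish correlation} is $\zeta_\omega=z_{2\ell}$. For a leaf, $\zeta_\omega$ is its only correlation. We will use the function
\[
    \Pi(s,s')=\big(s-0.4+10(s'-0.4)_+\big)_+ .
\]
On $[-2,2]^2$ it takes values in $[0,18]$, and it vanishes if $s,s'\le0.4$. Moreover,
\begin{equation}\label{eqn:push}
    s>0.4\ \text{ or }\ s'\ge0.9\quad\Longrightarrow\quad\Pi(s,s')>0\ \text{ and }\ \partial_s\Pi(s,s')=1 .
\end{equation}

We define a function $H_\omega$ for each node. For a leaf, $H_\omega=\zeta_\omega+2$. For a node of height $d\ge1$ with children $\omega0$ and $\omega1$, write $W=W_d$ and $w_j=\rho^jW$. The carry chain is
\begin{align*}
    S_0&=W\big(y_0+300(\textstyle\max_{0\le j\le\ell}y_j-0.2)\big)_+,\\
    S_j&=\max\big\{S_{j-1}+w_j\Pi(y_j,y_{j-1}),\ \ 200w_j(y_j-0.6)\big\}\qquad(1\le j\le\ell),
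\end{align*}
and we put $S=S_\ell$. The two children enter through
\[
    F_0=H_{\omega0}+W\,\Pi(y_0,\zeta_{\omega0}),\qquad F_1=H_{\omega1}+W\,\Pi(z_0,\zeta_{\omega1}).
\]
The finish chain is
\begin{align*}
    T_0&=\max\big\{F_0+S+20W,\ \ F_1+2S\big\},\\
    T_j&=\max\big\{T_{j-1}+w_j\Pi(z_j,z_{j-1}),\ \ 2S+200w_j(z_j-0.6)\big\}\qquad(1\le j\le2\ell),
\end{align*}
and we put $H_\omega=T_{2\ell}$. Finally, let $h_0(\bm x)$ be $H_{\mathrm{root}}$ evaluated at the correlations of $\bm x$.

\begin{lemma}\label{lem:structure}
Each $H_\omega$ is convex, piecewise affine and nondecreasing in every correlation. Let $A=25000$.
\begin{enumerate}
\item[(i)] Suppose that all correlations lie in $[-2,2]$. At a node of height $d$ we have $0\le H_\omega\le W_{d+1}$, and if $d\ge1$ then $0\le F_0,F_1\le19W$ and $S\ge S_0$. For $j\ge1$, the second entry of $S_j$ is strictly smaller than the first if $y_j<0.6$, and strictly larger if $y_j\ge0.7$. The second entry of $T_j$ is strictly smaller than the first if $z_j<0.6$.
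\item[(ii)] On each register, every subgradient of $h_0$ is a nonnegative combination of secret vectors. The coefficients sum to at most $A$, and to at most $A2^{-j}$ on $Y_{d,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All formulas are built from nondecreasing affine functions by sums, positive multiples and maxima. This proves the first claim.

We prove (i) by induction on $d$. A leaf has $0\le H_\omega\le4\le W_1$. At a node of height $d\ge1$, the children take values in $[0,W]$, so $0\le F_0,F_1\le19W$. Also $0\le S_0\le542W\le w_1$.

If $0\le S_{j-1}\le w_j$, the first entry of $S_j$ lies in $[0,19w_j]$. The second entry is at most $280w_j$. It is negative for $y_j<0.6$ and at least $20w_j$ for $y_j\ge0.7$. Hence $S_{j-1}\le S_j\le280w_j\le w_{j+1}$. The same argument applies to $T_j-2S$, starting from $0\le T_0-2S\le39W$. Thus $H_\omega\le560w_\ell+280w_{2\ell}\le w_{2\ell+1}=W_{d+1}$.

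For (ii), choosing one entry in every maximum and positive part gives an affine piece of $h_0$. Such a piece involves at most one node on each level. In it, the coefficient of $z_j$ is at most $200w_j+10w_{j+1}$, where the last term comes from the parent if $j=2\ell$. The coefficient of a leaf correlation is at most $1+10\rho$. The coefficient of $y_j$ is at most
\[
2(301W+200w_j+10w_{j+1})+W\le Aw_j.
\]
Dividing by the radii gives the bounds for each piece, and subgradients are convex combinations of the slopes of pieces.
\end{proof}

We now cap the gradient. Split a vector $\bm e$ into its level-$0$ part $\bm e_0$ and the remainder $\bm e_+$. With $\mu=1/(100A)$ and $\Gamma=500A$, define the smooth convex function
\[
    \Omega(\bm e)=\frac{\norm{\bm e_0}^2}{2\mu}+
    \begin{cases}\norm{\bm e_+}^2/(2\mu)&\text{if }\norm{\bm e_+}\le\mu\Gamma,\\
    \Gamma\norm{\bm e_+}-\mu\Gamma^2/2&\text{otherwise.}\end{cases}
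\]
Our hard function is
\begin{equation}\label{eqn:envelope}
    h(\bm x)=\min_{\bm x'\in2\M}\big\{h_0(\bm x')+\Omega(\bm x-\bm x')\big\}.
\end{equation}
As an infimal convolution with a smooth convex function, $h$ is convex and continuously differentiable, and $\nabla h(\bm x)=\nabla\Omega(\bm x-\bm x')$ for any minimizer $\bm x'$. Writing $\bm v=\nabla h(\bm x)$, we have
\begin{equation}\label{eqn:lambda}
    \bm v_0=\frac{(\bm x-\bm x')_0}{\mu},\qquad
    \bm v_+=\frac{(\bm x-\bm x')_+}{\lambda},\qquad
    \lambda=\max\Big\{\mu,\frac{\norm{(\bm x-\bm x')_+}}{\Gamma}\Big\}.
\end{equation}
Thus $\norm{\bm v_+}\le\Gamma$, and $\lambda=\mu$ whenever $\norm{\bm v_+}<\Gamma$. Given $\bm x$ and $\bm x'$, we call a register \emph{firm} if it is on level $0$ or if its radius is at least $100A\lambda$. The other registers are \emph{loose}. If $\lambda=\mu$, all registers are firm.

\begin{lemma}\label{lem:envelope}
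Let $\bm x\in\M$. There is $\bm p\in\partial h_0(\bm x')$ with $|v_i|\le|p_i|$ for all $i$. On each firm register $R$ we have $\bm v_R=\bm p_R$, and every correlation in $R$ changes by at most $0.01$ between $\bm x$ and $\bm x'$. The function $h$ is $501A$-Lipschitz on $\M$.
\end{lemma}

\begin{proof}
Optimality in \eqref{eqn:envelope} gives $\bm p\in\partial h_0(\bm x')$ with $\bm v-\bm p\in\cN_{2\M}(\bm x')$. If $x_i'$ is interior to its interval, then $v_i=p_i$. If $x_i'$ is the upper endpoint, then $x_i<x_i'$, so $p_i\le v_i<0$. The lower endpoint is symmetric. Hence $|v_i|\le|p_i|\le A/\sqrt N$ by Lemma~\ref{lem:structure}(ii).

On a firm register, \eqref{eqn:lambda} now gives $|x_i-x_i'|\le a_R/(100\sqrt N)$. So $x_i'$ is interior, and the correlations change by at most $0.01$. Finally, $\norm{\bm v}\le\norm{\bm v_0}+\norm{\bm v_+}\le A+\Gamma$.
\end{proof}

\subsection{Location of the Approximately Stationary Points}

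\begin{lemma}\label{lem:sound}
For every choice of the secret vectors, each $\bm x\in\M$ with $\res(\bm x)\le0.1$ satisfies $\zeta_{\mathrm{root}}(\bm x)\ge0.89$.
\end{lemma}

\begin{proof}
Suppose that $\res(\bm x)\le0.1$ and $\zeta_{\mathrm{root}}(\bm x)<0.89$. Let $\bm x',\bm v,\bm p,\lambda$ be as above. In this proof, correlations and active entries are evaluated at $\bm x'$ unless we say otherwise. Since $\M$ is a box, $\res(\bm x)^2=\sum_R\res_R^2$, where $\res_R$ is the contribution of register $R$.

We use the following observation repeatedly.
\begin{quote}
$(\ast)$ Let $R$ be firm, and let $\bm p_R=c\bm u$ with $c\ge0$, where the secret vector $\bm u$ has correlation less than $0.9$. Then $\norm{\bm v_R}=c\le5\,\res_R$. In particular, $c<1$.
\end{quote}
Indeed, the correlation at $\bm x$ is less than $0.91$. So more than a fraction $0.045>1/25$ of the coordinates of $R$ have $x_i\ne a_Ru_i$, and each of them contributes $c^2/N$ to $\res_R^2$.

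Say that a node $\omega$ of height $d$ is \emph{reached} if two conditions hold. First, $\zeta_\omega<0.9$. Second, the restriction of $\bm p$ to the levels $0,\dots,d$ is a subgradient of $H_\omega$ plus a nonnegative multiple of $\nabla\zeta_\omega$. In that case, on each register of level $d$, $\bm p$ is a nonnegative multiple of the secret vector of $\omega$. If level $r$ has a firm register, then $Z_{r,2\ell}$ is firm, and the root is reached by Lemma~\ref{lem:envelope}.

\medskip\noindent\emph{Step 1: the finish chain.}
Let $\omega$ be reached, with height $d\ge1$. We descend through $j=2\ell,\dots,1$ as long as $Z_{d,j}$ is firm. Assume inductively that $z_j<0.9$, and that only the first entry is active in $T_{j'}$ for each $j'>j$.

If $z_j>0.4$ or $z_{j-1}\ge0.9$, then by \eqref{eqn:push} both entries of $T_j$ have derivative at least $w_j$ in $z_j$. All other contributions are nonnegative, and $w_j$ is the radius of $Z_{d,j}$. So $c\ge1$ on this register, contrary to $(\ast)$. Hence $z_j\le0.4$ and $z_{j-1}<0.9$, and only the first entry of $T_j$ is active. This continues the induction. In particular, $(\ast)$ applies to every firm $Z_{d,j}$, including $j=0$.

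\medskip\noindent\emph{Step 2: the choice of a child.}
Suppose in addition that all registers on level $d$ are firm. If the first entry of $T_0$ is active, then $S\le39W$. Since $\max_jy_j\ge0.4$ would give $S\ge S_0\ge58W$, we get $y_j<0.4$ for all $j$. Therefore $S=S_0$ near $\bm x'$.

If both entries of $T_0$ are active, then also $S_0=F_0-F_1+20W>0$. Both entries then have derivative at least $W$ in $y_0$, contrary to $(\ast)$ on $Y_{d,0}$. So exactly one entry is active, say the one that contains $F_b$.

We claim that $\zeta_{\omega b}<0.9$. Otherwise, \eqref{eqn:push} gives $c\ge1$ on $Y_{d,0}$ if $b=0$, and on $Z_{d,0}$ if $b=1$. Both cases contradict $(\ast)$, because $y_0<0.4$ in the first and $z_0<0.9$ in the second. Hence the child $\omega b$ is reached.

\medskip\noindent\emph{Step 3: the carry chain.}
Under the assumptions of Step 2, we show that
\begin{equation}\label{eqn:carry}
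    \sum_{j=0}^\ell\norm{\bm v_{Y_{d,j}}}^2\le25(1+A^2)\sum_{j=0}^\ell\res_{Y_{d,j}}^2+A^24^{-\ell}.
\end{equation}
If all $y_j<0.9$, this follows from $(\ast)$. Otherwise $b=1$, so the $y_j$ enter only through $2S$. Let $j$ be the largest index with $y_j\ge0.9$. The registers with index above $j$ are covered by $(\ast)$. If $j\ge1$, only the second entry of $S_j$ is active, so $\bm v$ vanishes on the registers with index below $j$.

It remains to bound $\bm v_{Y_{d,j}}$. If $j=\ell$, its norm is at most $A2^{-\ell}$ by Lemma~\ref{lem:structure}(ii). If $j<\ell$, then $y_j$ enters $S$ only through the first entry of $S_{j+1}$. Let $\tau\ge0$ be the multiplier of this entry in $\bm p$. The coefficient of $y_j$ is at most $\tau(301+10\rho)w_j$. By \eqref{eqn:push}, the coefficient of $y_{j+1}$ is at least $\tau w_{j+1}$. Dividing by the radii gives
\[
    \norm{\bm v_{Y_{d,j}}}\le2(301+10\rho)\,\norm{\bm v_{Y_{d,j+1}}}\le5A\,\res_{Y_{d,j+1}},
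\]
which proves \eqref{eqn:carry}.

\medskip\noindent\emph{Step 4: the cap is inactive.}
If a level $d\ge1$ has a firm register, then all registers on higher levels are firm. By Steps 1 and 2, some node of height $d$ is then reached. We can therefore bound $\norm{\bm v_+}^2$ by the sum of four contributions.
\begin{itemize}
\item The firm $Z$-registers contribute at most $25\,\res(\bm x)^2\le1/4$, by Step 1.
\item The $Y$-registers on entirely firm levels contribute at most $(1+A^2)/4+A^2$, by \eqref{eqn:carry} and $r\le4^\ell$.
\item At most one level has both firm and loose registers. Its $Y$-registers contribute at most $\sum_jA^24^{-j}\le4A^2/3$.
\item A loose register has $\norm{\bm v_R}\le3a_R/\lambda$ and $a_R<100A\lambda$. The radii form two sequences with ratios at least $\rho$. So the loose registers contribute at most $2(300A)^2/(1-\rho^{-2})<2\cdot10^5A^2$.
\end{itemize}
The total is less than $2.5\cdot10^5A^2=\Gamma^2$. Hence $\lambda=\mu$ and all registers are firm. Steps 1 and 2 now show that a leaf is reached. Its function is $\zeta_\omega+2$, so $c\ge1$ on level $0$. This contradicts $(\ast)$.
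\end{proof}

\subsection{Query Lower Bound}

Number the leaves $1,\dots,2^r$ from left to right, and give each secret vector a \emph{time}. The vector of leaf $t$ has time $t$. At an internal node $\omega$, the $Y$-vectors have the time of the last leaf below $\omega0$, and the $Z$-vectors have the time of the last leaf below $\omega$. Let $\cK_t$ consist of the vectors with time less than $t$, together with the vector of leaf $t$. These sets increase with $t$, and none of them contains the finish vector of the root.

Define $h_0^{(t)}$ in the same way as $h_0$, but with every correlation outside $\cK_t$ replaced by $-2$. Define $h^{(t)}$ from $h_0^{(t)}$ by \eqref{eqn:envelope}. This function depends only on the vectors in $\cK_t$. Lemma~\ref{lem:structure}(ii) and Lemma~\ref{lem:envelope} hold for it with the same proofs.

\begin{lemma}\label{lem:chain}
We have $h_0^{(t)}\le h_0$ on $2\M$. Equality holds at each point of $2\M$ where all correlations with time at least $t$ are at most $0.1$.
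\end{lemma}

\begin{proof}
The inequality follows from monotonicity. For the equality, treat the correlations as free variables in $[-2,2]$, subject to the stated condition. Replacing some of them by $-2$ preserves this condition. So it suffices to show that $H_\omega$ depends only on the correlations in $\cK_t$, for each node $\omega$ on the path from leaf $t$ to the root. This is clear at the leaf.

At an internal node of the path, all $z_j$ and $\zeta_{\omega1}$ have time at least $t$. Hence $H_\omega=T_0$ and $F_1=H_{\omega1}$. If leaf $t$ is below $\omega1$, then $F_0$ and $S$ involve only times less than $t$, and the claim follows by induction. If it is below $\omega0$, then all $y_j$ and $\zeta_{\omega0}$ are at most $0.1$. So $S=0$ and $F_0=H_{\omega0}$. Since $H_{\omega1}\le W$, we get $H_\omega=H_{\omega0}+20W$, and the claim again follows by induction.
\end{proof}

These lemmas combine to give our main result.

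\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m$ be sufficiently large, let $G,D>0$, and put $Q=\lfloor\exp(c\sqrt{m/\log m})\rfloor$. There is a box $\M\subset\R^m$ of diameter $D$ such that, for every randomized algorithm, there is a convex, continuously differentiable $h$ that is $G$-Lipschitz on $\M$ and for which the following holds on problem \eqref{eqn:main} with $f=g=0$. With probability at least $1-1/Q$, each of the first $Q$ query points is at distance more than $D/4$ from the set
\[
    \{\bm y\in\M:\ \res(\bm y)\le10^{-9}G\}.
\]
\end{theorem}

\begin{proof}
Fix the random seed of the algorithm, and draw the secret vectors. Consider the auxiliary run in which the $t$-th query $\bm x^t$ is answered using $h^{(t)}$, for $t=1,\dots,2^r$. Let $\tilde{\bm x}^t\in2\M$ be the minimizer of least norm in the definition of $h^{(t)}(\bm x^t)$. Then $\bm x^t$ depends only on $\cK_{t-1}$, where $\cK_0=\varnothing$, and $\tilde{\bm x}^t$ depends only on $\cK_t$.

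Let $\mathcal E$ be the event that, for every $t\le2^r$, the following correlations are at most $0.09$:
\begin{itemize}
\item those of $\bm x^t$ with the vector of leaf $t$ and with the finish vector of the root;
\item those of $\tilde{\bm x}^t$ with all vectors outside $\cK_t$.
\end{itemize}
In each case the secret vector is independent of the point, whose part in register $R$ has norm at most $2a_R$. By Hoeffding's inequality, each condition fails with probability at most $\exp(-0.09^2N/8)\le e^{-5r}$. There are at most $(3\ell+3)2^r$ secret vectors and $\ell\le r$, so there are at most $(3\ell+4)4^r\le4\cdot8^r$ conditions. Thus $\mathbb P(\mathcal E)\ge1-2^{-r}$.

Assume that $\mathcal E$ holds. Level $0$ is always firm, so the correlation of $\tilde{\bm x}^t$ with the vector of leaf $t$ is at most $0.1$. Lemma~\ref{lem:chain} gives $h_0(\tilde{\bm x}^t)=h_0^{(t)}(\tilde{\bm x}^t)$, and hence $h(\bm x^t)\le h^{(t)}(\bm x^t)$. On the other hand, $h\ge h^{(t)}$ everywhere. Both functions are differentiable, so they have the same value and gradient at $\bm x^t$. By induction on $t$, the auxiliary run coincides with the true run on $h$.

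On $\mathcal E$ we have $\zeta_{\mathrm{root}}(\bm x^t)\le0.09$. By Lemma~\ref{lem:sound}, each $\bm x^t$ is then at distance at least $0.8\,a_\star$ from all points with residual at most $0.1$. Averaging over the seed, we find a fixed choice of secret vectors for which this conclusion holds with probability at least $1-2^{-r}$.

The construction uses $N(1+r(3\ell+2))=O(r^2\log(2r))$ coordinates. Take the largest $r$ for which this number is at most $m$, so that $r=\Omega(\sqrt{m/\log m})$ and $2^r\ge Q$ for small $c$. Give the unused coordinates intervals so short that the diameter stays below $3a_\star$. Finally, rescale the variables and $h$ so that the diameter becomes $D$ and the bound $501A$ becomes $G$. The theorem follows because $0.8/3>1/4$ and $0.1/(501A)>10^{-9}$.
\end{proof}

\begin{remark}
A box is separable for every partition of the coordinates, so Theorem~\ref{thm:lower} applies to \algo{} with any number $n$ of blocks and any selection rule. On the hard instance, \eqref{eqn:bdca} shows that uniform sampling brings the expected gap below $\delta GD$ within $\lceil n/\delta\rceil$ iterations. Nevertheless, with high probability the first $Q$ iterates stay $D/4$ away from every point with residual at most $10^{-9}G$. Adding the same known convex function to $f$ and $h$ does not help, since the new queries can be simulated and the residual is unchanged.
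\end{remark}

\begin{remark}\label{rem:aspect}
Unequal sides are necessary when $f=g=0$. Suppose that all sides have lengths in $[\underline a,\overline a]$. At a vertex with residual above $\epsilon$, moving the violating coordinates to their opposite endpoints increases $h$ by at least $\underline a\epsilon$, by convexity. This can happen at most $\sqrt m\,(\overline a/\underline a)\,G/\epsilon$ times. In our construction the ratio of the largest radius to the smallest is $\exp(O(\sqrt{m\log m}))$.
\end{remark}

\section{A Subexponential Algorithm}

We now show that the square root in Theorem~\ref{thm:lower} cannot be improved, even on the whole class $\mathcal P(m,G,L,D)$. We first reduce the problem to local search on a grid.

\subsection{Reduction to a Grid}

Let $0<\epsilon\le G$ and $\eta=\epsilon/(4\sqrt m)$. In the $i$-th side of $\M$, mark the endpoints and equally spaced points whose spacing $\delta$ satisfies $L\delta\le\eta$. For each multiple $s$ of $\eta$ in $[-G,G]$, also mark one minimizer of $g_i(t)-st$ on that side. Each side receives at most
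\[
    q=\lfloor(2G+LD)/\eta\rfloor+3
\]
marks. Let $\mathcal C_0$ be the product grid. Two grid points are \emph{neighbors} if they differ in exactly one coordinate, where they occupy consecutive marks. A neighbor $\bm y'$ of $\bm y$ is \emph{improving} if $\phi(\bm y')<\phi(\bm y)-2\eta\norm{\bm y'-\bm y}$.

\begin{lemma}\label{lem:grid}
If $\bm y\in\mathcal C_0$ has no improving neighbor, then $\res(\bm y)\le\epsilon$.
\end{lemma}

\begin{proof}
Let $g_i^-$ and $g_i^+$ be the left and right derivatives of $g_i$. If $t<t'$ are consecutive marks, then $g_i^-(t')-g_i^+(t)\le\eta$. Otherwise some multiple $s\in[-G,G]$ of $\eta$ lies strictly between these slopes, and the corresponding mark lies in $(t,t')$.

Fix $\bm v\in\partial h(\bm y)$. If $y_i$ is not the upper endpoint, let $\bm y'$ be the neighbor obtained by increasing $y_i$. Smoothness of $f$ and convexity of $h$ give
\[
    -2\eta\le\frac{\phi(\bm y')-\phi(\bm y)}{\norm{\bm y'-\bm y}}\le\nabla_if(\bm y)+\frac\eta2+g_i^+(y_i)+\eta-v_i .
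\]
Thus $\nabla_if(\bm y)+g_i^+(y_i)-v_i\ge-4\eta$. Similarly, $\nabla_if(\bm y)+g_i^-(y_i)-v_i\le4\eta$ if $y_i$ is not the lower endpoint.

The $i$-th factor of $\partial g(\bm y)+\cN_\M(\bm y)$ is the interval $[g_i^-(y_i),g_i^+(y_i)]$, extended to $-\infty$ at the lower endpoint and to $+\infty$ at the upper one. Each coordinate therefore contributes at most $(4\eta)^2$ to the squared distance, and $\res(\bm y)\le4\eta\sqrt m=\epsilon$.
\end{proof}

\subsection{Guarantees for the Median Search}

Set $b=\lceil\sqrt{m\log_2q}\,\rceil$ and $\eta_j=(1+j/b)\eta$. A \emph{subgrid} is a product of nonempty sets of consecutive marks. Its \emph{median} is a point $\bm c$ of the subgrid such that, in each coordinate, at most half of the subgrid's marks lie strictly on either side of $c_i$.

Algorithm~\ref{alg:search} first queries all points that differ from the median in fewer than $b$ coordinates. Any better point differs from the median in at least $b$ coordinates, so the search can recurse on a subgrid that is $2^b$ times smaller.

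\begin{algorithm}[ht]
\caption{Median search, $\textsc{Search}(\mathcal C,\bm x,j)$}\label{alg:search}
\begin{algorithmic}
\STATE {\bfseries Input:} a subgrid $\mathcal C$ with median $\bm c$, a point $\bm x\in\mathcal C$, and the depth $j$
\STATE Let $\mathcal S$ be the set of points of $\mathcal C$ that differ from $\bm c$ in fewer than $b$ coordinates
\STATE Let $\bm y$ minimize $\Psi(\bm y):=\phi(\bm y)+\eta_j\norm{\bm y-\bm x}$ over $\mathcal S\cup\{\bm x\}$
\WHILE{$\bm y$ has an improving neighbor in $\mathcal C$}
\STATE Replace $\bm y$ by such a neighbor
\STATE Let $I$ consist of $b$ coordinates with the largest values of $|y_i-c_i|$
\STATE Let $\mathcal C'=\{\bm z\in\mathcal C:\ (z_i-c_i)(y_i-c_i)>0\text{ for all }i\in I\}$
\STATE Replace $\bm y$ by $\textsc{Search}(\mathcal C',\bm y,j+1)$
\ENDWHILE
\STATE {\bfseries Output:} $\bm y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
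Consider a problem in $\mathcal P(m,G,L,D)$. Let $0<\epsilon\le G$ and $\kappa=(G+LD)/\epsilon$. For any $\bm x\in\mathcal C_0$, the call $\textsc{Search}(\mathcal C_0,\bm x,0)$ returns a point with residual at most $\epsilon$, after at most
\[
    \exp\big(C\sqrt m\,\log^{3/2}(2m\kappa)\big)
\]
evaluations of $\phi$. Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Consider a call at depth $j$ with $|\mathcal C|\le q^m2^{-bj}$. Since $\mathcal C$ is nonempty, $j\le b$ and $\eta_j\le2\eta$. We show by induction on $|\mathcal C|$ that the call is well defined, and that it makes at most
\[
    B=mq\,(1+5Gb\sqrt m/\eta)
\]
direct recursive calls. We also show that its output $\bm y$ has no improving neighbor in $\mathcal C$ and satisfies
\begin{equation}\label{eqn:descent}
    \phi(\bm y)+\eta_j\norm{\bm y-\bm x}\le\phi(\bm x).
\end{equation}

Let $\Psi_{\mathcal S}=\min_{\mathcal S}\Psi$. An improving move strictly decreases $\Psi$, because $\eta_j\le2\eta$. A recursive call does not increase $\Psi$, by \eqref{eqn:descent} at depth $j+1$. So each recursive call starts from a point with $\Psi(\bm y)<\Psi_{\mathcal S}$, and this point lies outside $\mathcal S$. Consequently $I$ exists, $s:=\min_{i\in I}|y_i-c_i|$ is positive, and $|\mathcal C'|\le2^{-b}|\mathcal C|$. The induction hypothesis thus applies to $\mathcal C'$.

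To count the recursive calls, keep the $b-1$ largest deviations of $\bm y$ from $\bm c$, and reset the other coordinates to those of $\bm c$. This gives a point of $\mathcal S$ within distance $\sqrt m\,s$ of $\bm y$. Since $\Psi$ is $5G$-Lipschitz,
\begin{equation}\label{eqn:window}
    \Psi_{\mathcal S}-5G\sqrt m\,s\le\Psi(\bm y)<\Psi_{\mathcal S}.
\end{equation}

Suppose that there is a next recursive call, starting from $\bar{\bm y}$. This point is an improving neighbor of the previous call's output, so it lies outside $\mathcal C'$. Hence $\bar y_i=c_i$ for some $i\in I$, and $\norm{\bar{\bm y}-\bm y}\ge s$. Combining \eqref{eqn:descent} at depth $j+1$ with the improving move gives $\phi(\bm y)-\phi(\bar{\bm y})\ge\eta_{j+1}\norm{\bar{\bm y}-\bm y}$. Therefore
\begin{equation}\label{eqn:gain}
    \Psi(\bm y)-\Psi(\bar{\bm y})\ge(\eta_{j+1}-\eta_j)\norm{\bar{\bm y}-\bm y}\ge\eta s/b .
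\end{equation}
By \eqref{eqn:window} and \eqref{eqn:gain}, at most $1+5Gb\sqrt m/\eta$ recursive calls have the same value of $s$. There are at most $mq$ possible values, which gives the bound $B$. The loop therefore ends. Its output has no improving neighbor in $\mathcal C$, and $\Psi(\bm y)\le\Psi(\bm x)$ is exactly \eqref{eqn:descent}. This completes the induction.

The recursion has depth at most $b$, so there are at most $(B+1)^b$ calls in total. Each call evaluates $\phi$ at most $(mq)^b+(2m+1)(B+2)$ times, apart from its recursive calls. Both $\log(mq)$ and $\log B$ are $O(\log(2m\kappa))$, and $b=O(\sqrt{m\log(2m\kappa)})$. This gives the stated count. Lemma~\ref{lem:grid} gives the residual bound.
\end{proof}

The instances of Theorem~\ref{thm:lower} belong to $\mathcal P(m,G,L,D)$ for every $L\ge0$, so the two theorems yield the following.

\begin{corollary}
Fix $\alpha>0$, and suppose that $LD/G\le m^\alpha$ and $m^{-\alpha}\le\epsilon/G\le10^{-9}$. As $m\to\infty$, the worst-case number of queries needed on $\mathcal P(m,G,L,D)$ to find a point with residual at most $\epsilon$ is $\exp(m^{1/2+o(1)})$. This holds for deterministic algorithms, and for randomized algorithms with success probability $1/2$. It also holds if the output only has to lie within $D/4$ of such a point.
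\end{corollary}

\section{Conclusions}

For Lipschitz DC programs with coordinate-separable regularizers and box constraints, we determined the query complexity of the classical stationarity residual up to logarithmic factors in the exponent. The result covers polynomially bounded problem constants and accuracies from inverse-polynomial up to a small constant. In this regime the residual can be made small with subexponentially many queries, but not with polynomially many. The obstacle is the interaction between the concave term and the nonsmooth convex part, and box constraints are enough to create it. A weaker measure, such as the gap of \cite{mhsy}, is thus necessary for a polynomial guarantee on the general template.

Two questions remain. The first is to close the logarithmic gap between the exponents in Theorems~\ref{thm:lower} and~\ref{thm:upper}. The second is whether a subexponential upper bound holds when $g$ and $\M$ separate only over blocks of dimension two or more.

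\end{document}
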